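# A Globally Convergent Interior Point Algorithm with an Unbounded Penalty Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

The primal-dual interior point algorithm of Akrotirianakis and Rustem uses a quadratic penalty merit function with an adaptive penalty parameter. To keep this parameter finite, it switches to a second merit function near feasibility. This paper asks what happens if the switch is never made. We assume smooth data, bounded iterates, a uniform rank condition on the constraint Jacobian, and bounded, uniformly positive definite Hessian approximations. For a fixed barrier parameter, the penalty parameter can then tend to infinity, but every limit point is stationary. Dual and complementarity residuals $\epsilon$ and infeasibility $\epsilon^2$ are reached in $O(\epsilon^{-2})$ iterations, and this order is attained on a linear program in one variable. When the variables have no bounds, convergence is decided by the line search. It holds with Goldstein's rule. With Armijo backtracking, it holds for all problems with quadratic constraints if and only if the backtracking factor is at least $1/\sqrt2$. For every factor, it can fail with one cubic constraint.

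**Key Words:** Non-linear programming, primal-dual interior point methods, unbounded penalty parameter, step-size rules, iteration complexity.

## 1 Introduction

In this paper, we study Newton steps for constrained optimization whose length is controlled by a quadratic penalty function. This merit function is smooth and needs no multiplier estimates, but it is not exact. The penalty that makes a Newton step a descent direction can grow like the reciprocal of the infeasibility. The usual convergence argument, which first shows that the penalty parameter becomes constant, is therefore unavailable.

Akrotirianakis and Rustem [2] combine this merit function with a logarithmic barrier and the adaptive penalty rule of Rustem [9], [10]. They stop increasing the penalty when $\|g(x)\|^2$ falls below a threshold, and if descent then fails they switch to the norm of the optimality conditions. Our question is whether the threshold and the switch are needed. Under Assumptions A1–A3 below, which are versions of assumptions in [2], the answer has two parts.

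For the problems treated in [2], where all variables are non-negative, they are not needed (Theorems 1–3). The descent test of [2] leaves out the barrier curvature $X^{-1}Z$, although that term is present in the Newton system. As a result, the penalty can become large only near a stationary point. For a fixed barrier parameter we obtain an $O(\epsilon^{-2})$ iteration bound, which Example 1 shows to be sharp.

For problems without bounds, this margin disappears. The iteration still converges with Goldstein's rule, and with backtracking if the constraints are quadratic and the backtracking factor is at least $1/\sqrt2$ (Theorem 4). Neither restriction on backtracking can be removed, even if every Hessian approximation is the identity (Examples 2 and 3). The factor used in the experiments of [2] is $1/2$.

The quadratic penalty was also the original merit function of LOQO [12], and Griva *et al.* [7] prove global convergence for a modification of that method. Switching rules for sequential quadratic programming (SQP) are developed in [11]. An earlier version [1] of [2] announces that the penalty parameter remains bounded, without reference to a threshold. Example 1 shows that no such bound holds for the iteration studied here.

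Worst-case bounds are known for methods that minimize the quadratic penalty function itself. El Bourkhissi and Necoara [5] reach dual residual $\epsilon$ and infeasibility $\epsilon$ in $O(\epsilon^{-5/2})$ iterations. For dual residual $\epsilon$ and infeasibility $\epsilon^2$, the bounds of Goyens and Grapiglia [6] are, up to logarithms, $O(\epsilon^{-4})$ with first derivatives and $O(\epsilon^{-5/2})$ with second derivatives. Their regularity assumption is weaker than ours. Curtis, O'Neill and Robinson [4] reach the latter accuracy in $O(\epsilon^{-2})$ iterations of SQP, using an exact penalty function whose parameter stays bounded. We obtain the same order with a penalty that is inexact and unbounded. We know of no earlier result of this kind, nor of the dependence on the line search described above.

Section 2 recalls the primal-dual iteration and Section 3 states the algorithm. Section 4 contains the convergence analysis, and Section 5 treats problems without bounds. Section 6 gives the examples and Section 7 concludes.

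## 2 Basic Iteration

Consider the problem
$$\min\ f(x)\quad\text{subject to}\quad g(x)=0,\quad x\ge0, \tag{1}$$
where $f:\Re^n\to\Re$ and $g:\Re^n\to\Re^q$. For $\mu>0$ and $c\ge 0$, the barrier and merit functions are
$$\varphi(x)=f(x)-\mu\sum_{i=1}^n\log x^i,\qquad \Phi(x;c)=\varphi(x)+\frac c2\|g(x)\|^2 .$$
The perturbed KKT conditions are
$$F(x,y,z;\mu)=\big(\nabla f(x)-\nabla g(x)^Ty-z,\ \ g(x),\ \ XZe-\mu e\big)=0,$$
where $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, and $e$ is the vector of ones.

We write $g_k=g(x_k)$, $G_k=\|g_k\|$ and $A_k=\nabla g(x_k)$. Given a Hessian approximation $H_k$, the Newton system is
$$H_kd_k-A_k^T\lambda_k-\hat z_k=-\nabla f_k,\qquad A_kd_k=-g_k,\qquad Z_kd_k+X_k\hat z_k=\mu e. \tag{2}$$
This is the system of [2], with $d_k=\Delta x_k$, $\hat z_k=z_k+\Delta z_k$ and $\lambda_k=y_k+\Delta y_k-c_kg_k$. Given $H_k$, the direction depends on neither $y_k$ nor $c_k$. From (2),
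$$F(x_k,\lambda_k,\hat z_k;\mu)=-(H_kd_k,\ A_kd_k,\ Z_kd_k). \tag{3}$$
Put $D_k=X_k^{-1}Z_k$ and $W_k=H_k+D_k$. Eliminating $\hat z_k$ gives
$$W_kd_k-A_k^T\lambda_k=-\nabla\varphi_k,\qquad A_kd_k=-g_k. \tag{4}$$
The penalty rule is based on the quantity
$$N_k:=d_k^T\nabla\varphi_k+d_k^TH_kd_k=-\lambda_k^Tg_k-d_k^TD_kd_k . \tag{5}$$
We also define
$$P_k:=-d_k^T\nabla\Phi(x_k;c_{k+1})=c_{k+1}G_k^2-N_k+d_k^TH_kd_k,\qquad R_k:=\|d_k\|^2+G_k. \tag{6}$$
Thus $P_k$ is the rate of descent of the merit function, and $R_k$ measures the error in the optimality conditions.

## 3 Description of the Algorithm

**Assumptions:**

**A1:** $f$ and $g$ are twice continuously differentiable on $\Re^n$.

**A2:** The iterates $x_k$ are bounded. There are $\nu>0$ and an index set $J$ such that, at every iterate, $x_k^j\ge\nu$ for $j\in J$, and the columns of $A_k$ indexed by $J$ form a matrix $A_k^J$ with $A_k^J(A_k^J)^T\succeq\nu^2I$.

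**A3:** $H_k$ is symmetric, and $m'I\preceq H_k\preceq M'I$ for constants $M'\ge m'>0$.

A2 is the linear independence assumption of [2], imposed on the closure of the iterates, with $J$ the set of components that stay away from zero. It excludes the failure found by Wächter and Biegler [13]. A3 is hypothesis (ii) of Theorem 1 in [2]. We need neither strict complementarity nor second order sufficiency.

**Algorithm 1**

**STEP 0:** Choose $x_0,z_0>0$, $c_0\ge0$, $\mu,\delta,m,M>0$ and $\beta,\gamma,\eta,\rho\in(0,1)$. Set $k=0$.

**STEP 1:** Solve (2).

**STEP 2:** If $\|F(x_k,\lambda_k,\hat z_k;\mu)\|\le\eta\mu$, record $(x_k,\lambda_k,\hat z_k)$, reduce $\mu$, and restart from $(x_k,\hat z_k,c_k)$ with $k=0$.

**STEP 3:** If $N_k\le c_kG_k^2$, set $c_{k+1}=c_k$. Otherwise set $c_{k+1}=\max\{N_k/G_k^2,\ c_k+\delta\}$.

**STEP 4:** Let $\hat\alpha_k$ be the largest $\alpha\le1$ with $x_k+\alpha d_k\ge(1-\gamma)x_k$. Let $\alpha_k$ be the first of $\hat\alpha_k,\beta\hat\alpha_k,\beta^2\hat\alpha_k,\dots$ that satisfies
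$$\Phi(x_k+\alpha d_k;c_{k+1})-\Phi(x_k;c_{k+1})\le-\rho\alpha P_k. \tag{7}$$
Set $x_{k+1}=x_k+\alpha_kd_k$.

**STEP 5:** Set $z_{k+1}=z_k+\alpha_{zk}(\hat z_k-z_k)$, with the largest $\alpha_{zk}\in[0,1]$ for which
$$\min\{m\mu/(2x_{k+1}^i),\,z_k^i\}\le z_{k+1}^i\le\max\{2M\mu/x_{k+1}^i,\,z_k^i\}\quad\text{for all } i. \tag{8}$$
Set $k=k+1$ and go to Step 1.

This is the algorithm of [2] without the threshold and the switch. The only other change is that the convergence test is evaluated at the multipliers of the full Newton step. By (5), Step 3 never divides by zero. We call $k$ an *increase* if $c_{k+1}>c_k$.

Until Theorem 3, $\mu$ is fixed and Step 2 is omitted. We suppose that $d_k\ne0$, since otherwise $x_k$ is stationary by (3). The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They depend on the problem, on $\mu$, on the choices in Step 0 and on the bounds in A2–A3, but not on $k$. Within a single iteration we often drop the index $k$ and write $c$ for $c_{k+1}$.

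### 3.1 Dual step-size rule

Rule (8) is the modification in [2] of a rule of Yamashita [14]. We first show that the iterates stay away from the boundary. The proof does not use the merit function, since the penalty parameter is not known to be bounded.

**Lemma 1** *For all $k$ and $i$ we have $\kappa\le x_k^i,z_k^i\le C$, $\ \|d_k\|+\|\lambda_k\|\le C$ and $\hat\alpha_k\ge\kappa$. In particular, $\kappa I\preceq D_k\preceq CI$.*

**Proof** By (8) and A2, $z_k^i\ge\kappa$ for all $i$, and $z_k^j\le C$ for $j\in J$. The last equation of (2) then gives $|\hat z^j|\le C(1+\|d\|)$ for $j\in J$. The rows $j\in J$ of the first equation and A2 give the same bound for $\lambda$. The remaining rows then give it for all of $\hat z$:
$$\|\lambda\|+\|\hat z\|\le C(1+\|d\|). \tag{9}$$
The vector $p=\mu Z^{-1}e$ is bounded, and $d'=d-p$ satisfies $Dd'=-\hat z$. Hence
$$Wd'=A^T\lambda-\nabla f-Hp,\qquad Ad'=-g-Ap.$$
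Multiplying the first equation by $d'^T$ and using (9), we get $m'\|d'\|^2\le C(1+\|d'\|)$. So $d$ and $\lambda$ are bounded, and $\|\hat z\|\le C_0$ for some constant $C_0$.

Now $z^id^i=\mu-x^i\hat z^i$ is positive whenever $x^i<\mu/C_0$. Together with $x_{k+1}\ge(1-\gamma)x_k$, this gives $x_k^i\ge\min\{x_0^i,(1-\gamma)\mu/C_0\}$ for all $k$. The upper bound on $z_k$ follows from (8), and the lower bound on $\hat\alpha_k$ from the boundedness of $d_k$. •

All trial points therefore lie in a compact box inside the open orthant. Consequently $G_k\le C\|d_k\|$, and for $0\le\alpha\le\hat\alpha_k$,
$$|\varphi(x_k+\alpha d_k)-\varphi_k-\alpha d_k^T\nabla\varphi_k|+\|g(x_k+\alpha d_k)-(1-\alpha)g_k\|\le C\alpha^2\|d_k\|^2. \tag{10}$$

### 3.2 Penalty parameter selection rule

**Lemma 2** *For all $k$, $P_k\ge m'\|d_k\|^2$. If $k$ is an increase, then*

*(i) $c_{k+1}G_k\le C$ and $P_k\le C\|d_k\|^2$;*

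*(ii) $c_{k+1}R_k\le C$.*

**Proof** Step 3 ensures $c_{k+1}G_k^2\ge N_k$, so the first claim follows from (6). At an increase, $c_{k+1}\le N_k/G_k^2+\delta$. Since $N_k\le CG_k$ by (5), this and (6) give (i). For (ii), we use $D_k\succeq\kappa I$ in (5) and maximize over $1/G_k$:
$$\frac{N_k}{G_k^2}\le\frac{C}{G_k}-\frac{\kappa\|d_k\|^2}{G_k^2}\le\frac{C^2}{4\kappa\|d_k\|^2}.$$
Thus $c_{k+1}\|d_k\|^2$ is bounded, and (ii) follows from (i). •

Part (ii) is the only place where the lower bound on $D_k$ is used.

### 3.3 Primal step-size rule

Since $P_k>0$, Step 4 terminates. Apart from (7), we use only the following property of it. For a fixed $\rho'<1$, either $\alpha_k=\hat\alpha_k$, or some $\alpha_k'\in[\alpha_k,\min\{\alpha_k/\beta,\hat\alpha_k\}]$ satisfies
$$\Phi(x_k+\alpha'_kd_k;c_{k+1})-\Phi(x_k;c_{k+1})\ge-\rho'\alpha_k'P_k. \tag{11}$$
For backtracking, $\rho'=\rho$ and $\alpha_k'=\alpha_k/\beta$.

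**Lemma 3** *With $c=c_{k+1}$, and with terms whose denominator vanishes omitted,*
$$\alpha_k\ge\kappa\min\Big\{1,\ \frac{P_k}{cG_k^2},\ \frac{P_k}{cG_k\|d_k\|^2},\ \Big(\frac{P_k}{c\|d_k\|^4}\Big)^{1/3}\Big\}. \tag{12}$$
*Consequently,*
$$\alpha_k\ge\kappa\min\Big\{\frac{P_k}{cG_k^2},\ \frac1{1+cR_k}\Big\}. \tag{13}$$

**Proof** If $\alpha_k=\hat\alpha_k$, use Lemma 1. Otherwise, (10) gives
$$\Phi(x+\alpha d;c)-\Phi(x;c)\le-\alpha P+C\alpha\big(\alpha\|d\|^2+\alpha cG^2+\alpha cG\|d\|^2+\alpha^3c\|d\|^4\big).$$
By (11), one of the four terms in parentheses is at least $\kappa P$ at $\alpha=\alpha_k'$. Since $P\ge m'\|d\|^2$ and $\alpha_k\ge\beta\alpha_k'$, this gives (12). For (13), use $P\ge m'\|d\|^2$ in the last two terms of (12), together with $t^{1/3}\le1+t$. •

## 4 Global Convergence

The merit function rises whenever the penalty is increased. The next lemma shows that the total rise is finite.

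**Lemma 4** *The sequence $\Phi(x_k;c_k)$ converges, and*
$$\sum_k(c_{k+1}-c_k)G_k^2\le C,\qquad\sum_k\alpha_kR_k\le C.$$

**Proof** At an increase, Lemma 2(i) gives $(c_{k+1}-c_k)G_k^2\le C(c_{k+1}-c_k)/c_{k+1}^2$. This is at most $C/\delta$ at the first increase. At each later one it is at most $C(1/c_k-1/c_{k+1})$, with $c_k\ge\delta$. The first sum is therefore bounded. By (7),
$$\Phi(x_{k+1};c_{k+1})\le\Phi(x_k;c_k)+\tfrac12(c_{k+1}-c_k)G_k^2-\rho\alpha_kP_k.$$
Since $\Phi(x_k;c_k)$ is bounded below, it converges, and $\sum\alpha_k\|d_k\|^2\le\sum\alpha_kP_k/m'\le C$. Finally, (10) gives $\alpha_kG_k\le G_k-G_{k+1}+C\alpha_k\|d_k\|^2$, so that $\sum\alpha_kG_k\le C$. •

The matrices $H_k$ may vary arbitrarily from one iteration to the next. We therefore compare $\lambda_k$ and $\|d_k\|$ with quantities that depend on $x_k$ alone:
$$\ell_k=(A_kA_k^T)^{-1}A_k\nabla\varphi_k,\qquad\chi_k=\|\nabla\varphi_k-A_k^T\ell_k\|+G_k.$$

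**Lemma 5** *We have $\|\lambda_k-\ell_k\|\le C\|d_k\|$, $\ \kappa\|d_k\|\le\chi_k\le C\|d_k\|$, and*
$$\|\ell_{k+1}-\ell_k\|+|\chi_{k+1}-\chi_k|\le C\alpha_k\|d_k\|. \tag{14}$$
*Moreover, if $\liminf\|d_k\|=0$, then $d_k\to0$.*

**Proof** By (4), $\lambda-\ell=(AA^T)^{-1}AWd$. This gives the first bound, and then $\chi\le C\|d\|$.

Write $d=d^t+d^n$, with $Ad^t=0$ and $d^n$ in the range of $A^T$. Then $\|d^n\|\le G/\nu$. By (4), $(d^t)^TWd=-(d^t)^T(\nabla\varphi-A^T\ell)$, so that $m'\|d^t\|\le\chi+C\|d^n\|$. Hence $\|d\|\le C\chi$. Inequality (14) holds because $\nabla\varphi$, $g$ and $\nabla g$ are Lipschitz on the box and $A_kA_k^T\succeq\nu^2I$.

The last claim follows by a standard argument (see [3]). Suppose that $\liminf\chi_k=0$ and $\limsup\chi_k>3t>0$. By (14) and Lemma 4, $\chi_{k+1}-\chi_k\to0$. So there are infinitely many disjoint intervals of indices on which $\chi_k\ge t$ and over which $\chi_k$ rises by at least $t$. On each of them, (14) gives $\sum\alpha_k\|d_k\|^2\ge\kappa t^2$. This contradicts Lemma 4. •

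**Theorem 1** *Let A1–A3 hold and let $\mu$ be fixed. Then $d_k\to0$ and $F(x_k,\lambda_k,\hat z_k;\mu)\to0$, whether or not $\{c_k\}$ is bounded. Every limit point of $\{x_k\}$ is a stationary point of the barrier problem.*

**Proof** If $d_k\not\to0$, then $\inf\|d_k\|>0$ by Lemma 5. Lemma 2(ii) then shows that $\{c_k\}$ is bounded, and (13) shows that $\inf\alpha_k>0$. This contradicts Lemma 4. The other claims follow from (3) and Lemma 1. •

We turn to the number of iterations. The difficulty lies in the first term of (13). When the penalty is only just large enough, $P_k$ is much smaller than $cG_k^2$, and the step makes little progress. Such steps can be counted by following $P_k$ itself.

From (4) and (6), $P_k=d_k^TW_kd_k+\lambda_k^Tg_k+c_{k+1}G_k^2$. By Lemma 5 there is a constant $C_1$ such that
$$|P_k-\ell_k^Tg_k-c_{k+1}G_k^2|\le C_1\chi_k^2 . \tag{15}$$
Define
$$U_k(c)=\ell_k^Tg_k+cG_k^2+C_1\chi_k^2 .$$

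**Lemma 6** *With $c=c_{k+1}$, we have $P_k\le U_k(c)\le CP_k$ and*
$$U_{k+1}(c)\le U_k(c)-\alpha_kcG_k^2+C\alpha_kP_k. \tag{16}$$

**Proof** The first claim follows from (15) and $\chi_k^2\le CP_k$. For (16), we bound the three terms of $U_{k+1}(c)$ separately.

By (7), $cG_{k+1}^2\le cG_k^2+2(\varphi_k-\varphi_{k+1})$. Using (10) and $d_k^T\nabla\varphi_k=cG_k^2-P_k$, we obtain
$$cG_{k+1}^2\le cG_k^2-2\alpha_kcG_k^2+C\alpha_kP_k.$$
By (10) and (14), $\ell_{k+1}^Tg_{k+1}\le(1-\alpha_k)\ell_k^Tg_k+C\alpha_k\|d_k\|^2$. By (15), $-\ell_k^Tg_k\le cG_k^2+CP_k$. Hence
$$\ell_{k+1}^Tg_{k+1}\le\ell_k^Tg_k+\alpha_kcG_k^2+C\alpha_kP_k.$$
Finally, (14) gives $\chi_{k+1}^2\le\chi_k^2+C\alpha_kP_k$. Adding the three bounds proves (16). •

**Theorem 2** *Let A1–A3 hold and let $\mu$ be fixed. For $K\ge1$, put $r=\min_{0\le k\le K}R_k$. Then*
$$r\le C/K\qquad\text{and}\qquad c_{K+1}\le C/r .$$
*Hence, for $0<\epsilon<1$, some iteration $k\le C\epsilon^{-2}$ satisfies*
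$$\|\nabla f_k-A_k^T\lambda_k-\hat z_k\|+\|X_k\hat z_k-\mu e\|\le\epsilon,\qquad\|g_k\|\le\epsilon^2,$$
*and all earlier iterations use penalty parameters of size $O(\epsilon^{-2})$.*

**Proof** The bound on $c_{K+1}$ follows from Lemma 2(ii) and $r\le C$. Write $\mathcal U_k=U_k(c_{k+1})$. Then $\mathcal U_0\le C$. Since $R_K\le C\|d_K\|$, we also have $\mathcal U_K\ge\kappa r^2$. Let $\kappa_1$ be a small constant, fixed below, and divide the indices $k<K$ into three classes.

*Class I: $k+1$ is an increase.* There are at most $c_{K+1}/\delta\le C/r$ such indices. By Lemmas 2(i), 5 and 6,
$$\mathcal U_{k+1}\le C\|d_{k+1}\|^2\le C\chi_k^2\le C\,\mathcal U_k.$$

*Class II: $k+1$ is not an increase, and $\alpha_kR_k\ge\kappa_1r$.* By Lemma 4, there are at most $C/(\kappa_1r)$ such indices. Here $\mathcal U_{k+1}=U_{k+1}(c_{k+1})$, so (16) gives $\mathcal U_{k+1}\le C\,\mathcal U_k$.

*Class III: $k+1$ is not an increase, and $\alpha_kR_k<\kappa_1r$.* Since $c_{k+1}\le C/r$ and $R_k\ge r$, we have $1+c_{k+1}R_k\le CR_k/r$. If $\kappa_1$ is small enough, the minimum in (13) cannot be attained by the second term. Therefore $\alpha_kc_{k+1}G_k^2\ge\kappa P_k$. Also $\alpha_k<\kappa_1$. After a further reduction of $\kappa_1$, (16) gives
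$$\mathcal U_{k+1}\le\mathcal U_k-(\kappa-C\kappa_1)P_k\le(1-\theta)\,\mathcal U_k$$
for a constant $\theta\in(0,1)$.

We multiply these inequalities over $k<K$ and take logarithms. This gives
$$\log(\kappa r^2)\le C+C/r-\theta K.$$
Since $r\le C$, it follows that $K\le C/r$. For the last statement, take the first $k$ with $R_k\le\kappa\epsilon^2$, for a small enough constant $\kappa$, and use (3). •

We now restore Step 2.

**Theorem 3** *Let A1–A3 hold throughout a run of Algorithm 1, and let the successive barrier parameters $\mu^l>0$ tend to zero. Then each value $\mu^l$ is used for finitely many iterations. The recorded points $(\tilde x^l,\tilde y^l,\tilde z^l)$ are bounded, and each of their limit points is a KKT point of (1).*

**Proof** The first claim follows from Theorem 1. The test in Step 2 gives
$$0<(1-\eta)\mu^l\le(\tilde x^l)^i(\tilde z^l)^i\le(1+\eta)\mu^l.$$
So $\tilde z^l>0$, and its components in $J$ tend to zero. The rows $j\in J$ of the dual residual and A2 show that $\tilde y^l$ is bounded. The remaining rows then show that $\tilde z^l$ is bounded. It remains to pass to the limit in $\|F\|\le\eta\mu^l$. •

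**Remark 1** In [2], the Hessian approximation is meant to model an augmented Lagrangian. One may therefore wish to use $H_k+c_kA_k^TA_k$ in (2) and (5), which need not be bounded. Theorem 3 remains true in this case, if Step 2 uses the multipliers computed from $H_k$.

To see this, let $\lambda_k$ and $N_k$ still be computed from $H_k$. The direction and $\hat z_k$ are unchanged. The penalty now rises by $\max\{N_k/G_k^2,\delta\}$ whenever $N_k>0$, so that $P_k\ge c_kG_k^2+m'\|d_k\|^2$. Lemmas 1 and 3 still apply.

Suppose that $\inf\|d_k\|>0$. At an increase, (5) gives $G_k\ge\kappa$, and hence $c_{k+1}\le c_k+C$. At every increase after the first we thus have $P_k\ge\kappa c_{k+1}$, and $\alpha_k\ge\kappa$ by (12). Once $c_k>0$, the non-negative quantity $(\varphi_k-\inf_j\varphi_j)/c_k+G_k^2/2$ falls by at least $\rho\alpha_kP_k/c_{k+1}$ at each iteration. So there are finitely many increases. Then (7) and (13) give $\Phi\to-\infty$, which is impossible. Hence $\liminf\|d_k\|=0$, which is all that Theorem 3 requires. We claim no rate for this variant.

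## 5 Problems without Bounds

Consider the problem of minimizing $f(x)$ subject to $g(x)=0$ only. By **Algorithm 2** we mean the iteration consisting of (4) and Steps 3 and 4, with $\varphi=f$, $D_k=0$ and $\hat\alpha_k=1$. Assumption A2 now means that the iterates are bounded and $A_kA_k^T\succeq\nu^2I$. Then $d_k$ and $\lambda_k$ are bounded. Inequality (10) and Lemmas 2–5 remain valid, with the exception of Lemma 2(ii).

**Remark 2** Lemma 2(ii) can be restored by replacing $H_k$ in (5) with $\sigma H_k$, for a fixed $\sigma\in(0,1)$. A similar margin is customary with exact penalty functions [8, Chapter 18]. The matrices $\sigma H_k$ and $(1-\sigma)H_k$ then play the roles of $H_k$ and $D_k$, and the proofs above give $d_k\to0$ and $\min_{k\le K}R_k\le C/K$. The unmodified rule is thus the borderline case $\sigma=1$, which we now consider.

As an alternative to Step 4 we consider *Goldstein's rule*. For a fixed $\rho'\in(\rho,1)$, it takes $\alpha_k=1$ if this satisfies (7). Otherwise it takes any $\alpha_k\in(0,1)$ that satisfies both (7) and (11) with $\alpha_k'=\alpha_k$. Such a step exists by continuity, and Lemmas 3–5 apply to it.

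**Theorem 4** *Let A1–A3 hold for Algorithm 2. Suppose that either*

*(i) the steps are chosen by Goldstein's rule, or*

*(ii) the steps are chosen by backtracking with $\beta\ge1/\sqrt2$, and every component of $g$ is a polynomial of degree at most two.*

*Then $d_k\to0$, and every limit point of $\{x_k\}$ is a KKT point.*

**Proof** Suppose that $d_k\not\to0$. By Lemma 5, $\inf\|d_k\|>0$, and so $\inf P_k>0$. By Lemma 4, $\sum\alpha_k<\infty$, and hence $x_k$ converges. By (13), $c_k\to\infty$. There are therefore infinitely many increases. We shall show that a late increase is impossible.

Since $f(x_k)$ converges, Lemma 4 shows that $c_kG_k^2$ and $c_{k+1}G_k^2$ have a common limit. Along the increases, $c_{k+1}G_k^2\le C/c_{k+1}$ by Lemma 2(i), so this limit is zero. With $c=c_{k+1}$, (12) now gives
$$cG_k^2\to0,\qquad\alpha_k\ge\kappa c^{-1/2}\quad\text{for large }k. \tag{17}$$

For large $k$ we have $\alpha_k<1$, so (11) holds. Let $g'=g(x_k+\alpha_k'd_k)$ and $G'=\|g'\|$. From (10), (11) and (17),
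$$\frac c2\big(G'^2-G_k^2\big)\ge\alpha_k'\big((1-\rho')P_k-cG_k^2-C\alpha_k'\big)\ge\frac{\kappa}{2}\alpha_k$$
for large $k$. Therefore
$$c\,(G'-G_k)\ge c\Big(\sqrt{G_k^2+\kappa\alpha_k/c}-G_k\Big)\ge\frac{\kappa}{2G_k/\alpha_k+\sqrt{\kappa/(c\alpha_k)}}.$$
By (17), both terms in the denominator tend to zero. Hence $c\,(G'-G_k)\to\infty$.

In case (i), $G_{k+1}=G'$. In case (ii), $g(x_k+\alpha d_k)=(1-\alpha)g_k+\alpha^2h$ for a vector $h$ that does not depend on $\alpha$. Eliminating $h$ between the steps $\alpha_k$ and $\alpha_k'=\alpha_k/\beta$ gives
$$g_{k+1}=\beta^2g'+(1-\beta)(1+\beta-\alpha_k)\,g_k .$$
Since $\beta^2\ge1/2$,
$$G_{k+1}\ge\beta^2G'-(1-\beta^2)G_k\ge\beta^2(G'-G_k).$$
In both cases $c_{k+1}G_{k+1}\to\infty$. But if $k+1$ is an increase, Lemma 2(i) gives $c_{k+1}G_{k+1}\le c_{k+2}G_{k+1}\le C$. This is a contradiction. Thus $d_k\to0$, and the last claim follows from (4). •

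## 6 Examples

The parameters $\rho\in(0,1)$, $\delta>0$ and $c_0\ge0$ are arbitrary throughout this section.

### 6.1 Sharpness of the iteration bound

**Example 1** *Apply Algorithm 1, without Step 2 and with fixed $\mu\in(0,1)$, to*
$$\min\ x\quad\text{subject to}\quad x-1=0,\quad x\ge0.$$
*Let $H_k$ be any sequence satisfying A3, and let $x_0<1$ be close enough to $1$. Then $G_k$ is of exact order $1/k$, and $c_k$ is of exact order $k$. Both orders in Theorem 2 are therefore attained.*

**Proof** Put $a=1-\mu$, $b=\max\{c_0,M'+\delta\}$ and $B=4(b+2)/a$. Take $0<1-x_0\le1/(2B)$. We show by induction that $d_k=1-x_k$ is positive and decreasing, and that $c_{k+1}\le a/d_k+b$.

We have $N_k/G_k^2=\varphi'(x_k)/d_k+H_k$, and $\varphi'(x_k)/d_k=a/d_k-\mu/x_k$ lies in $[a/d_k-2,\ a/d_k]$. Step 3 and the induction hypothesis give
$$\frac a{2d_k}\le c_{k+1}\le\frac a{d_k}+b. \tag{18}$$
Since $\varphi$ is convex and $\Phi$ decreases, $\varphi'(x_k)\le c_{k+1}d_k(1-\alpha_k/2)$. Hence
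$$\alpha_k\le\frac{2\big(c_{k+1}-\varphi'(x_k)/d_k\big)}{c_{k+1}}\le Bd_k\le\frac12 .$$
So $d_{k+1}=(1-\alpha_k)d_k$ is positive, which completes the induction. Moreover, $1/d_{k+1}\le1/d_k+2B$, so that $G_k=d_k\ge\kappa/k$ for $k\ge1$. Assumptions A1–A3 hold, and Theorem 2 gives $G_k\le C/k$. The order of $c_k$ follows from (18). •

### 6.2 Failure of backtracking without bounds

The remaining examples concern Algorithm 2 with $H_k=I$, $x=(u,v,w)\in\Re^3$ and one constraint. In both of them $\partial g/\partial w=1$, so A2 holds for any bounded sequence. We take $f=-\psi-g$ for a function $\psi$ to be constructed.

Suppose that a point $x_k$ with $g_k>0$ and a vector $d_k$ satisfy
$$\nabla\psi(x_k)=d_k,\qquad\nabla g(x_k)d_k=-g_k. \tag{19}$$
Then $d_k$ and $\lambda_k=-1$ solve (4), and $N_k=g_k$. Step 3 keeps $c_k$ if $c_kg_k\ge1$, and otherwise sets $c_{k+1}=\max\{1/g_k,c_k+\delta\}$. Write $g[\alpha]=g(x_k+\alpha d_k)$ and $c=c_{k+1}$. Then $P_k=\|d_k\|^2+cg_k^2-g_k$, and (7) is equivalent to $E(\alpha)\le0$, where
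$$E(\alpha)=\psi(x_k)-\psi(x_k+\alpha d_k)+\rho\alpha P_k+\frac c2\Big[\big(g[\alpha]-\tfrac1c\big)^2-\big(g_k-\tfrac1c\big)^2\Big]. \tag{20}$$

In both examples $x_k\to0$, $g(0)=0$, $\nabla g(0)=(0,0,1)$ and $\nabla\psi(0)=e_1=(1,0,0)$. The limit is therefore feasible, but it is not a KKT point. Each construction contains a large integer $j_0$. The symbol $o(1)$ denotes a term that tends to zero as $j_0\to\infty$, uniformly in $k$ and $\alpha$.

**Example 2** *Let $\beta<1/\sqrt2$ and $g=w-uv$. There are an objective $f\in C^\infty$ and a starting point for which the iterates converge to a point that is not a KKT point.*

**Proof** Let $\Delta=\beta^{-2}-2>0$, and fix an integer $p\ge1$ with $\beta^p<\beta\Delta/2$. For $j\ge j_0$, put
$$s_j=\beta^j,\qquad t_j=\beta^ps_j,\qquad a_j=e^{-1/s_j},\qquad b_j=\frac{a_j^2}{2(1-\rho)\beta s_j}.$$
Both $b_j/a_j$ and $b_{j+1}/b_j$ are $o(1)$. We prescribe the steps and the constraint values as
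$$(\alpha_k)=(s_{j_0},t_{j_0},s_{j_0+1},t_{j_0+1},\dots),\qquad(g_k)=(b_{j_0},a_{j_0},b_{j_0+1},a_{j_0+1},\dots).$$
Define $h_k=(g_{k+1}-(1-\alpha_k)g_k)/\alpha_k^2$ and
$$u_k=-\sum_{i\ge k}\alpha_i,\qquad v_k=\sum_{i\ge k}\alpha_ih_i,\qquad w_k=g_k+u_kv_k,\qquad d_k=\frac{x_{k+1}-x_k}{\alpha_k}.$$
Then $g(x_k)=g_k$, and the first two components of $d_k$ are $1$ and $-h_k$. So $g[\alpha]=g_k+\alpha\nabla g(x_k)d_k+\alpha^2h_k$. Setting $\alpha=\alpha_k$ shows that $\nabla g(x_k)d_k=-g_k$. Also $d_k-e_1=O(\alpha_k^N)$ for every $N$.

Let $\zeta\in C^\infty(\Re)$ be supported in $[-1,1]$, with $\zeta(0)=1$. Put $r_k=\beta^p\alpha_k/3$ and
$$\psi(x)=u+\sum_k\zeta\Big(\frac{u-u_k}{r_k}\Big)(d_k-e_1)^T(x-x_k).$$
The terms have disjoint supports, because $r_k+r_{k+1}<\alpha_k$. The series and all its derivatives converge uniformly on bounded sets. Hence $\psi\in C^\infty$, (19) holds, and $\nabla\psi=e_1+o(1)$ for $\|x\|\le2$.

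For large $j_0$, Step 3 sets $c=1/b_j$ when $g_k=b_j$, and keeps this value when $g_k=a_j$. We drop the index $j$. Since $cg_k^2\le a^2/b=o(1)$, we have $P_k=1+o(1)$, and (20) becomes
$$E(\alpha)=-(1-\rho+o(1))\alpha+(1-\rho)\beta s\,\frac{(g[\alpha]-b)^2-(g_k-b)^2}{a^2}.$$
The prescribed steps are powers of $\beta$. It remains to check that each is accepted and that all larger trial steps are rejected.

*The step from $g_k=b$.* For $\alpha=\tau s\le1$ with $\tau\ge1$, we have $g[\alpha]-b=\tau^2a(1+o(1))$. Thus
$$E(\alpha)=(1-\rho)s\tau\big[\beta\tau^3(1+o(1))-1+o(1)\big].$$
This is negative for $\tau=1$ and positive for $\tau\ge1/\beta$. So the step $s$ is chosen.

*The step from $g_k=a$.* At $\alpha=t$ we have $0<g[\alpha]=b_{j+1}<b$, so $E(t)<0$. Now let $\alpha=\tau t\le1$ with $\tau\ge1/\beta$, and put $\omega=-h_kt^2/a=1+o(1)$. Then $b-g[\alpha]\ge a(\omega\tau^2-1)>0$, and so
$$\frac{(g[\alpha]-b)^2-(a-b)^2}{a^2}\ge\omega\tau^2(\omega\tau^2-2)\ge\frac{\tau\Delta}2 .$$
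Hence $E(\alpha)\ge(1-\rho)s\tau\,[\beta\Delta/2-\beta^p(1+o(1))]>0$, and the step $t$ is chosen. •

With Theorem 4(ii), this shows that $1/\sqrt2$ is the exact threshold for quadratic constraints. For cubic constraints, no backtracking factor suffices.

**Example 3** *Let $\beta\in(0,1)$ and $g=w-uv+u^3$. There are a polynomial objective $f$ and a starting point for which the iterates converge to a point that is not a KKT point.*

**Proof** Define the polynomials
$$u(s)=-\frac s{1-\beta},\qquad h(s)=-s+(\beta^6-1+s)s^4.$$
Let $v(s)$ be the polynomial with $v(0)=0$ and $v(\beta s)-v(s)=s(3u(s)-h(s))$, which is found by comparing coefficients. Let $w(s)=s^6+u(s)v(s)-u(s)^3$. Put $x(s)=(u(s),v(s),w(s))$ and $d(s)=(x(\beta s)-x(s))/s$.

The vector $d(s)$ is polynomial in $s$, its first two components are $1$ and $3u-h$, and $d(0)=e_1$. Expanding $g$ gives
$$g(x(s)+\alpha d(s))=s^6+\alpha\nabla g(x(s))d(s)+\alpha^2h(s)+\alpha^3 .$$
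At $\alpha=s$ the left side equals $\beta^6s^6$. It follows that $\nabla g(x(s))d(s)=-s^6$.

Substitute $s=-(1-\beta)u$. Then $v(s)$, $w(s)$ and the last two components of $d(s)$ become polynomials $\bar v,\bar w,\bar d_v,\bar d_w$ in $u$. Define
$$\psi(u,v,w)=Q(u)+\bar d_v(u)\,(v-\bar v(u))+\bar d_w(u)\,(w-\bar w(u)),$$
where $Q$ is a polynomial with $Q'=1+\bar d_v\bar v'+\bar d_w\bar w'$. Then $\nabla\psi(x(s))=d(s)$, so (19) holds along the whole curve.

We claim that the iterates are $x_k=x(s)$ with $s=\beta^{j_0+k}$. For large $j_0$, Step 3 sets $c=s^{-6}$ at this point, and $P_k=\|d_k\|^2$. By (20),
$$E(s)=-(1-\rho)s\|d_k\|^2+O(s^2)<0.$$
For $s/\beta\le\alpha\le1$,
$$g[\alpha]-s^6\ge\alpha^3-\alpha^2(s+s^4)-\alpha s^6\ge\tfrac12(1-\beta)\alpha^3.$$
Since $\psi$ does not depend on $j_0$, there is a constant $C$, independent of $j_0$, such that
$$E(\alpha)\ge-C\alpha+\frac{(1-\beta)^2}8\Big(\frac\alpha s\Big)^6\ge\alpha\Big(\frac{(1-\beta)^2}{8s}-C\Big)>0 .$$
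So the step $s$ is chosen, and $x_{k+1}=x(\beta s)$. •

## 7 Summary and Conclusions

Under A1–A3, the interior point algorithm of [2] needs neither its feasibility threshold nor its second merit function, provided that convergence is tested at the Newton multipliers. For a fixed barrier parameter, its iteration bound has the order known for exact penalty functions, and this order is sharp. Without bounds on the variables, the same penalty rule is convergent with Goldstein's rule. With backtracking, it can stall at a feasible point that is not stationary, and for quadratic constraints this is possible exactly when $\beta<1/\sqrt2$.

The results concern first order conditions in exact arithmetic, and the constants in Theorem 2 depend on $\mu$. Examples 2 and 3 use specially chosen starting points. We do not know whether the failure can occur from an open set of starting points when $H_k=I$.
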